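# Minimal Markov Models Read Backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask what the minimal Markov model of a source says about the minimal Markov model of the same source read backwards. A binary chain of order $M$ with two classes can have $(1-o(1))2^M$ classes in reverse. To compare the classes themselves, we call *spectrum* the distribution of the transition law, that is, the list of class laws with their frequencies. The forward and backward spectra always give the same symbol frequencies and the same entropy. We show that there is no other relation: any two spectra that agree in these quantities belong to one ergodic source. Chains of finite order approximate every such pair, and can do so while keeping finitely many prescribed positive forward laws exactly. It follows that, up to linear terms and scale, Shannon entropy is the only continuous measure of predictability that does not depend on the direction of reading.

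## 1. Introduction

The sources studied here are stationary sequences of symbols from a finite alphabet $A$. García and González-López (2010) describe a chain of order $M$ by grouping the words of $A^M$ that give the same law to the next symbol. If there are $K$ groups, this *minimal Markov model* has $K(|A|-1)$ parameters, however large $M$ is. Later work, such as Jääskinen et al. (2014) and Majumder et al. (2022), concerns fitting these models.

The definition depends on a direction of reading. The reversed chain also has order $M$, so it has its own minimal model. Shannon (1951) observed that both directions have the same entropy. Other features are known to differ. Martín et al. (2004) show that the context tree of a reversed tree source can be quadratically larger. Ellison et al. (2011) group pasts by the law of the whole future, and show that a hidden Markov source can have finitely many groups in one direction and infinitely many in the other.

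In this paper we ask *which pairs of models can be the forward and the backward model of one source*. We have not found this question in the literature. The answer is that equal symbol frequencies and equal entropy are necessary and sufficient. The source we construct has a hidden state in the unit interval, moved by monotone transport. Equality of the entropies makes its Lyapunov exponent zero, and this forces the hidden forecasts to coincide with the observable ones in both directions.

Section 2 states the results (Theorems 2.1–2.3) and their consequences for prediction. Section 3 gives the two constructions, Section 4 the conclusions and Section 5 the proofs.

## 2. Forward and backward minimal models

### 2.1. Notation

Let $|A|\ge2$, let $\Delta$ be the set of probability laws on $A$, and let $H$ denote entropy in natural logarithms. A *source* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ on $A$. Its entropy rate is $h(X)$, and $X_u^v=X_u\ldots X_v$. Put
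$$P_t=\operatorname{Prob}(X_t=\cdot\mid X_{<t}),\qquad Q_t=\operatorname{Prob}(X_t=\cdot\mid X_{>t}).$$

**Definition 2.1.** A *spectrum* is a Borel probability measure on $\Delta$. The *forward spectrum* $\nu^+$ of a source is the law of $P_0$, and its *backward spectrum* $\nu^-$ is the law of $Q_0$. When these are finitely supported, their numbers of atoms are the numbers of classes, $K^+$ and $K^-$.

A law or a chain is *positive* if all its probabilities, or transition probabilities, are positive. For a positive chain with minimal partition $\{L_1,\ldots,L_K\}$,
$$\nu^+=\sum_{i=1}^K P(L_i)\,\delta_{P(\cdot|L_i)},$$
and $\nu^-$ is the same object for the reversed chain.

### 2.2. The number of backward classes

A binary chain of order $M$ has at most $2^M$ classes. Reversal can turn two classes into almost this many.

**Theorem 2.1.** *Let $A=\{-1,1\}$, $M\ge2$ and $|\mu|+|\beta|<1$. Consider the stationary chain with*
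$$E(X_t\mid X_{<t})=\mu+\beta X_{t-2}X_{t-3}\cdots X_{t-M}.$$
*For all $(\mu,\beta)$ outside the zero set of a nonzero polynomial,*
$$K^+=2\qquad\text{and}\qquad K^-\ge 2^M-2^{\lfloor M/2\rfloor}.$$

**Example 2.1.** For $M=10$, the minimal model has 2 parameters when the sequence is read forwards and at least 992 when it is read backwards.

### 2.3. Compatible spectra

**Definition 2.2.** Two spectra are *compatible* if
$$\int p\,d\nu^+(p)=\int p\,d\nu^-(p)\qquad\text{and}\qquad\int H\,d\nu^+=\int H\,d\nu^-.$$

The two spectra of a source are compatible. The first common value is the law of $X_0$, and the second is $h(X)$. Our main result is the converse.

**Theorem 2.2.**

*(a) Every compatible pair $(\nu^+,\nu^-)$ is the pair of spectra of an ergodic source.*

*(b) Let $(P,\xi,Q)$ take finitely many values in $\Delta\times A\times\Delta$. Suppose that*
$$\operatorname{Prob}(\xi=\cdot\mid P)=P,\qquad \operatorname{Prob}(\xi=\cdot\mid Q)=Q,\qquad EH(P)=EH(Q).$$
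*Then $(P,\xi,Q)$ has the law of $(P_0,X_0,Q_0)$ for some ergodic source.*

Part (b) says that, with finitely many classes, even the joint table of forward class, symbol and backward class can be prescribed.

**Remark 2.1.** By strict concavity of $H$, a point mass is compatible only with itself. So $K^+=1$ if and only if $K^-=1$. Every pair $K^+,K^-\ge2$ occurs. Indeed, take spectra with these numbers of atoms and a common mean, and contract the one with smaller entropy towards the mean until the entropies agree.

For a binary source let $e^\pm=\int\min_a p(a)\,d\nu^\pm(p)$. These are the smallest error rates for guessing a symbol from its past and from its future. Let $H_2$ be the binary entropy function in bits.

**Corollary 2.1.** *A pair $(e^+,e^-)\in[0,\frac12]^2$ is attained by an ergodic binary source if and only if*
$$2\max(e^+,e^-)\le H_2\big(\min(e^+,e^-)\big).$$

*Proof.* Identify a binary law with a number in $[0,1]$. A spectrum with error rate $e$ has mean entropy in $[2e,H_2(e)]$ bits, by the inequality $2\min(x,1-x)\le H_2(x)$ and by concavity (see Feder and Merhav, 1994). This gives necessity.

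Mixtures of $\frac12(\delta_e+\delta_{1-e})$ and $2e\,\delta_{1/2}+(\frac12-e)(\delta_0+\delta_1)$ have mean $\frac12$ and error rate $e$, and attain every entropy in that interval. Under the stated inequality, the intervals for $e^+$ and $e^-$ meet. Apply Theorem 2.2(a). ∎

### 2.4. Chains of finite order

Fix $K\ge2$ distinct positive laws. Only countably many chains of finite order have these class laws, while a spectrum with these atoms is compatible with uncountably many others. So Theorem 2.2 needs sources of unbounded order. Finite order is enough for approximation, with the forward class laws kept exactly.

**Theorem 2.3.** *Let $\nu^+=\sum_{i=1}^K w_i\delta_{p^i}$, with all $w_i>0$ and with distinct positive laws $p^i$. Let $\nu^-$ be compatible with $\nu^+$. There is a sequence of positive chains of finite order such that:*

1. *each has exactly $K$ forward classes, with laws $p^1,\ldots,p^K$;*
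2. *the class frequencies converge to $w_1,\ldots,w_K$;*
3. *the backward spectra converge weakly to $\nu^-$.*

**Corollary 2.2.** *The weak closure of the set of pairs of spectra of stationary chains of finite order is the set of compatible pairs.*

*Proof.* Compatibility is a closed condition. Given a compatible pair, take the source of Theorem 2.2(a), and the chain of order $M$ with the same law on words of length $M+1$. The spectra of this chain are the laws of $\operatorname{Prob}(X_0=\cdot\mid X_{-M}^{-1})$ and $\operatorname{Prob}(X_0=\cdot\mid X_1^M)$. They converge to $\nu^+$ and $\nu^-$ by martingale convergence. ∎

Given a loss function, let $\Phi(p)$ be the smallest expected loss when the symbol has law $p$. The best forward and backward predictors then have losses $\int\Phi\,d\nu^+$ and $\int\Phi\,d\nu^-$. Logarithmic loss gives $\Phi=H$.

**Corollary 2.3.** *Let $\Phi:\Delta\to\mathbb R$ be continuous. If $\int\Phi\,d\nu^+=\int\Phi\,d\nu^-$ for every positive chain of finite order with two forward classes, then*
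$$\Phi(p)=cH(p)+\sum_{a\in A}c_ap(a)$$
*for some constants $c$ and $c_a$.*

*Proof.* Let $\nu_1\ne\nu_2$ be compatible. We claim that $\int\Phi\,d\nu_1=\int\Phi\,d\nu_2$. We may replace each $\nu_i$ by $(1-\theta)\delta_u+\theta\nu_i$, where $u$ is the uniform law and $\theta>0$ is small. Their common mean $m$ is then near $u$, and their mean entropy is slightly below $H(m)$, strictly so by Remark 2.1. By the intermediate value theorem, both are compatible with some $\frac12(\delta_{m+v}+\delta_{m-v})$ having two distinct positive atoms. Two applications of Theorem 2.3 prove the claim.

A finitely supported signed measure that annihilates $H$ and the coordinate functions is a multiple of a difference of compatible spectra. It therefore annihilates $\Phi$. Hence $\Phi$ lies in the span of these functions. ∎

Jiao et al. (2015) characterize logarithmic loss by a different property, a data processing axiom, for alphabets of at least three symbols. Corollary 2.3 includes the binary alphabet.

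## 3. Construction algorithms

### 3.1. A source with prescribed spectra

Let $J=[0,1)$. Choose Borel maps $p,q:J\to\Delta$ that carry Lebesgue measure to $\nu^+$ and $\nu^-$, and write $p_a,q_a$ for their coordinates. Compatibility gives $\int p_a=\int q_a$ for each $a$. Lemma 5.1 then provides maps $f_a:J\to[0,1]$ with these properties.

- **(T1)** $f_a$ carries the measure $p_a(s)\,ds$ to $q_a(s)\,ds$.
- **(T2)** $J$ is a finite union of intervals on each of which $f_a$ is nondecreasing.
- **(T3)** For $p_a(s)\,ds$-almost every $s$, $f_a$ is differentiable at $s$ and $f_a'(s)=p_a(s)/q_a(f_a(s))$.

**Algorithm 3.1.** Let $\omega=(\omega_t)$ be a sequence in $[0,1]$. Given the state $S_t\in J$:

1. Draw $X_t$ with law $p(S_t)$.
2. Put $S_t'=f_{X_t}(S_t)$.
3. Put $S_{t+1}=S_t'+\omega_t\pmod 1$.

When $q$ is constant, step 2 is the posterior matching update of Shayevitz and Feder (2011), whose expansion transmits information about the state. Here $q$ is chosen so that the expansion vanishes on average. Step 3 serves only to make the process ergodic.

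**Example 3.1.** Let $A=\{0,1\}$ and $\gamma=H_2(0.01)\approx0.081$. Let $p_1$ equal $0.01$ and $0.99$ on the two halves of $J$. Let $q_1$ equal $0,\frac12,1$ on intervals of lengths $\frac{1-\gamma}2,\gamma,\frac{1-\gamma}2$. Take $\omega$ as in Lemma 5.2.

Read forwards, the source has two classes, no symbol is ever certain, and the error rate is 1%. Read backwards, it has three classes, about 92% of the symbols are certain, and the error rate is about 4%.

### 3.2. A chain of finite order with prescribed class laws

A *strategy* of length $D$ is a map $\sigma$ from words of length less than $D$ to $\{1,\ldots,K\}$. It generates a block $(Y,X)_0^{D-1}$ by putting $Y_t=\sigma(X_0^{t-1})$ and drawing $X_t$ with law $p^{Y_t}$. The next algorithm repeats a strategy, using a rare word as a clock.

**Algorithm 3.2.** Fix a strategy $\sigma$ of length $D$, a symbol $a_0$, an integer $r$ and a multiple $T$ of $D$. Call time $t$ *marked* if $X_{t-r}=\cdots=X_{t-1}=a_0$.

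1. Let $\alpha_t$ be the least $j\ge0$ such that $t-j$ is marked.
2. If $\alpha_t<T$, put $j=\alpha_t\bmod D$ and $Y_t=\sigma(X_{t-j}^{t-1})$. Otherwise put $Y_t=1$.
3. Draw $X_t$ with law $p^{Y_t}$.

This defines a positive chain of order at most $T+r$.

## 4. Conclusions

The parsimony of a minimal Markov model depends on the direction of reading. Two classes can become almost $2^M$, and the forward class laws and frequencies constrain the backward ones only through the symbol frequencies and the entropy. For data with no preferred direction, both directions are worth fitting.

The sources of Theorem 2.2 are ergodic, and their classes are measurable functions of an infinite past or future. We do not know whether they can always be chosen mixing, or with classes determined by almost surely finite contexts in both directions. We also leave open whether part (b) holds for triples with infinitely many values.

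## 5. Proofs

Write $D(\cdot\|\cdot)$ for relative entropy. If $U$ is a random element of $\Delta$ and $V=E(U\mid\mathcal G)$ for some $\sigma$-field $\mathcal G$, then
$$EH(V)-EH(U)=ED(U\|V)\ge\tfrac12E\|U-V\|_1^2,\tag{1}$$
by Pinsker's inequality.

We also use a consequence of the formula of Abramov and Rokhlin (1962). If a source $X$ is jointly stationary with a process $\omega$ of Kolmogorov–Sinai entropy zero, then
$$h(X)=\lim_{n\to\infty}\tfrac1nH(X_0^{n-1}\mid\omega).\tag{2}$$

### 5.1. Proof of Theorem 2.1

Clearly $K^+=2$ when $\beta\ne0$. Put $\phi_t=X_{t-2}\cdots X_{t-M}$. Given the past, the probability that $X_t=x$ is
$$\frac{1+\mu x}{2}\Big(1+\beta\,\frac{(x-\mu)\phi_t}{1-\mu^2}\Big).$$
The stationary law on $A^M$ is a rational function of $(\mu,\beta)$. At $\beta=0$ the symbols are independent with mean $\mu$. Summing over $X_{-M}^{-1}$ therefore gives
$$\ln\operatorname{Prob}(X_0^M=x_0^M)=\sum_{t=0}^M\ln\frac{1+\mu x_t}2+\frac{\beta}{1-\mu^2}\sum_{t=0}^M(x_t-\mu)\bar\phi_t+O(\beta^2),$$
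where $\bar\phi_t$ is $\phi_t$ with each symbol of negative index replaced by $\mu$.

Let $c_0=1$ and $c_k=x_1\cdots x_k$. Then $\bar\phi_0=\bar\phi_1=\mu^{M-1}$, and $\bar\phi_t=\mu^{M-t}x_0c_{t-2}$ for $2\le t\le M$. So the log odds of $X_0=1$ against $X_0=-1$, given $X_1^M=x$, are
$$\ln\frac{1+\mu}{1-\mu}+\frac{2\beta}{1-\mu^2}B_x(\mu)+O(\beta^2),$$
where
$$B_x(\mu)=\mu^{M-1}+\sum_{t=2}^M\mu^{M-t}(x_t-\mu)c_{t-2}=x_Mc_{M-2}+\sum_{t=2}^{M-1}\mu^{M-t}c_{t-2}(x_t-x_{t-1}).$$

Suppose that $x\ne x'$ and $B_x=B_{x'}$ as polynomials. The nonzero coefficients locate the sign changes in $x_1^{M-1}$. Hence the first $M-1$ symbols of $x$ and $x'$ are either all equal or all opposite. In either case the constant term determines $x_M'$, so they must be opposite, and $x'$ is unique.

Reversing these signs multiplies the coefficient of $\mu^{M-t}$ by $(-1)^{t-1}$, for $2\le t\le M-1$. Thus $x_t=x_{t-1}$ for every even $t\le M-1$. There are $2^{\lfloor M/2\rfloor+1}$ such words, so at most $2^{\lfloor M/2\rfloor}$ pairs of words share a polynomial.

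The backward odds therefore include at least $2^M-2^{\lfloor M/2\rfloor}$ distinct rational functions of $(\mu,\beta)$. These take distinct values outside the zero set of a nonzero polynomial. ∎

### 5.2. Proof of Theorem 2.2

In case (b), let $\nu^+$ and $\nu^-$ be the laws of $P$ and $Q$, which are compatible. In both cases write $h=\int H\,d\nu^+=\int H\,d\nu^-$.

**Lemma 5.1.** *There are maps $f_a$ satisfying (T1)–(T3). In case (b), the maps $p,q,f_a$ can be chosen so that, for uniform $S_0$, the triple $(p(S_0),X_0,q(S_0'))$ has the law of $(P,\xi,Q)$.*

*Proof.* Put $F_a(s)=\int_0^sp_a$ and $G_a(y)=\int_0^yq_a$, and let $m_a=F_a(1)=G_a(1)$. Define
$$G_a^{-1}(v)=\min\{y\in[0,1]:G_a(y)\ge v\},\qquad f_a=G_a^{-1}\circ F_a.$$
This map is nondecreasing, which gives (T2). The map $F_a$ carries $p_a(s)\,ds$ to Lebesgue measure on $[0,m_a]$, and $G_a^{-1}$ carries that measure to $q_a(y)\,dy$. This gives (T1).

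By (T1) and Lebesgue's differentiation theorem, for $p_a(s)\,ds$-almost every $s$ both $s$ and $y=f_a(s)$ lie in $(0,1)$, with $F_a'(s)=p_a(s)$ and $G_a'(y)=q_a(y)>0$. Then $G_a^{-1}$ is differentiable at $G_a(y)=F_a(s)$, with derivative $1/q_a(y)$. This gives (T3).

For (b), let $p^i$ and $q^j$ be the values of $P$ and $Q$, and put
$$\tau_{iaj}=\operatorname{Prob}(P=p^i,\ \xi=a,\ Q=q^j).$$
Let $p=p^i$ on an interval $I_i$ of length $\operatorname{Prob}(P=p^i)$, and $q=q^j$ on an interval $I_j'$ of length $\operatorname{Prob}(Q=q^j)$.

Fix $a$. When $p^i(a)>0$, split $I_i$ into intervals $I_{iaj}$ of lengths $\tau_{iaj}/p^i(a)$. When $q^j(a)>0$, split $I_j'$ into intervals $I_{iaj}'$ of lengths $\tau_{iaj}/q^j(a)$. The hypotheses say that these lengths add up correctly. For $\tau_{iaj}>0$, let $f_a$ be the increasing affine map from $I_{iaj}$ onto $I_{iaj}'$, and put $f_a=0$ elsewhere.

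The slope is $p^i(a)/q^j(a)$, so (T1)–(T3) hold. Finally, $\operatorname{Prob}(S_0\in I_{iaj},X_0=a)=\tau_{iaj}$. ∎

Fix $\omega$ in Algorithm 3.1. If $S_t$ is uniform, then (T1) gives
$$\operatorname{Prob}(X_t=a,\ S_t'\in dy)=q_a(y)\,dy.\tag{3}$$
Summing over $a$ shows that $S_t'$, and hence $S_{t+1}$, is uniform. So each $\omega$ defines a Markov chain $(S_t,X_t)_{t\in\mathbb Z}$ in which every $S_t$ is uniform. If $\omega$ is random and stationary, then $(\omega,S,X)$ is stationary.

By construction,
$$\operatorname{Prob}(X_0=\cdot\mid\omega,S_0,X_{<0})=p(S_0).\tag{4}$$
Given $\omega$ and $S_0'$, the future $X_{>0}$ is independent of $X_0$. So (3) gives
$$\operatorname{Prob}(X_0=\cdot\mid\omega,S_0',X_{>0})=q(S_0').\tag{5}$$

The next lemma uses the category method of Parthasarathy (1961) and Sigmund (1971).

**Lemma 5.2.** *There is a stationary process $\omega$ of entropy zero for which $(S,X)$ is ergodic.*

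*Proof.* Regard each $\omega_t$ as a sequence of binary digits. Let $\mathcal M$ be the compact metrizable space of stationary laws $\kappa$ on $(\{0,1\}^{\mathbb N})^{\mathbb Z}$. We show that each of the two properties holds on a countable intersection of dense open subsets of $\mathcal M$. Baire's theorem then finishes the proof.

*Entropy zero.* Let $\omega^{[r]}$ be the process formed by the first $r$ digits of each $\omega_t$. The set $\{\kappa:h(\omega^{[r]})<1/r\}$ is open, because the entropy rate is an infimum of continuous functions of $\kappa$.

It is also dense. Draw one block of length $N$ from $\kappa$, repeat it periodically, and choose a uniform phase. This gives $h(\omega^{[r]})=0$, and the law tends to $\kappa$ as $N\to\infty$. Since $h(\omega^{[r]})$ increases with $r$ to the entropy of $\omega$, that entropy is zero on the intersection of these sets.

*Ergodicity.* Let $\mathcal C$ be the family of events
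$$C=\bigcap_{t=u}^v\{(S_t,X_t)\in B_t\},$$
where each $B_t$ is a finite union of products of a dyadic interval and a symbol. This family is countable, is closed under shifts and intersections, and generates the $\sigma$-field of $(S,X)$.

For $\psi\in L^1(J)$, let $\mathcal L_B\psi$ be the density of the measure
$$\sum_a(f_a)_*\big(1_B(s,a)\,p_a(s)\,\psi(s)\,ds\big).$$
The density exists by (T1), and $\mathcal L_B$ is a contraction of $L^1(J)$. If $\Theta_\alpha$ denotes translation by $\alpha$ modulo 1, then
$$\operatorname{Prob}(C\mid\omega)=\int_J\mathcal L_{B_v}\Theta_{\omega_{v-1}}\mathcal L_{B_{v-1}}\cdots\Theta_{\omega_u}\mathcal L_{B_u}1.$$
The map $(\alpha,\psi)\mapsto\Theta_\alpha\psi$ is continuous into $L^1(J)$. So this probability is continuous in $\omega$, and $\operatorname{Prob}(C)$ is continuous in $\kappa$.

Let $v_n(C,\kappa)$ be the variance of the average of the indicators of $n$ consecutive shifts of $C$. It is a polynomial in probabilities of events of $\mathcal C$. Hence the sets
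$$\{\kappa:\inf_nv_n(C,\kappa)<1/j\},\qquad C\in\mathcal C,\quad j\ge1,$$
are open. On their intersection, every $C\in\mathcal C$ has constant conditional probability given the invariant $\sigma$-field, so $(S,X)$ is ergodic.

To prove that these sets are dense, concatenate independent blocks of length $N$, with a uniform phase. In each block, draw the first $N-1$ rotations from $\kappa$, and draw the last one independently and uniformly. The resulting law tends to $\kappa$ as $N\to\infty$.

Each uniform rotation makes the next state independent of all earlier states and symbols. Given the phase, the blocks of $(S,X)$ are therefore independent and identically distributed. The frequency of $C$ converges to a constant that does not depend on the phase, so $v_n\to0$. ∎

The following bound adapts the counting argument in Ruelle's (1978) entropy inequality. Monotonicity takes the place of smoothness.

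**Lemma 5.3.** *For $\omega$ as in Lemma 5.2, $h(X)\le h$.*

*Proof.* Fix $k\ge1$. Let $R_t$ be the dyadic interval of length $2^{-r}$ that contains $S_t$. By the chain rule for entropy and stationarity,
$$H(X_0^{nk-1}\mid\omega)\le r\ln2+nH(X_0^{k-1},R_k\mid R_0,\omega).$$
Dividing by $n$ and using (2), we obtain
$$k\,h(X)\le H(X_0^{k-1}\mid R_0,\omega)+H(R_k\mid R_0,X_0^{k-1},\omega).\tag{6}$$

We let $r\to\infty$. The first term tends to $H(X_0^{k-1}\mid S_0,\omega)$. Since $S_t$ is a function of $(S_0,X_0^{t-1},\omega)$, this limit equals $\sum_{t<k}EH(p(S_t))=kh$.

For the second term, write $S_k=g_{\omega,x}(S_0)$ on the event $X_0^{k-1}=x$. The map $g_{\omega,x}$ is a composition of $k$ maps $f_a$ and $k$ rotations. By (T2), it is nondecreasing on each of a number of intervals that is bounded uniformly in $\omega$ and $x$. Its total variation is thus at most a constant $V_k$.

Let $W_r$ be $2^r$ times the diameter of $g_{\omega,x}(R_0)$, with $x=X_0^{k-1}$. This image meets at most $W_r+2$ dyadic intervals of length $2^{-r}$, so
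$$H(R_k\mid R_0,X_0^{k-1},\omega)\le E\ln(2+W_r).$$
Given $\omega$, each value of $(R_0,X_0^{k-1})$ has probability at most $2^{-r}$. Summing the diameters over all these values gives $EW_r\le|A|^kV_k$. The variables $\ln(2+W_r)$, $r\ge1$, are therefore uniformly integrable.

By (T3), $f_{X_t}$ is almost surely differentiable at $S_t$. Since $S_t'$ is uniform given $\omega$, it almost surely avoids the discontinuity of the rotation. So $g_{\omega,x}$ is almost surely differentiable at $S_0$, and
$$W_r\longrightarrow g_{\omega,x}'(S_0)=\exp\sum_{t=0}^{k-1}\Lambda_t,\qquad\Lambda_t=\ln p_{X_t}(S_t)-\ln q_{X_t}(S_t').$$
Using $\ln(2+e^z)\le\ln3+|z|$ in (6), we get
$$h(X)\le h+\frac{\ln3}k+E\Big|\frac1k\sum_{t=0}^{k-1}\Lambda_t\Big|.\tag{7}$$

The variable $\Lambda_t$ is a function of $(S_t,X_t)$. By (3) and (4), it is integrable and
$$E\Lambda_t=-\int H\,d\nu^++\int H\,d\nu^-=0.$$
By the $L^1$ ergodic theorem, the right side of (7) tends to $h$ as $k\to\infty$. ∎

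We can now finish the proof. By (4) and (5),
$$P_0=E\big(p(S_0)\mid X_{<0}\big),\qquad Q_0=E\big(q(S_0')\mid X_{>0}\big).$$
Lemma 5.3 gives $EH(P_0)=EH(Q_0)=h(X)\le h$, while $EH(p(S_0))=EH(q(S_0'))=h$. By (1),
$$P_0=p(S_0)\quad\text{and}\quad Q_0=q(S_0')\qquad\text{almost surely.}$$
The source $X$ is ergodic, and $S_0$ and $S_0'$ are uniform, which proves (a). The second statement of Lemma 5.1 gives (b). ∎

### 5.3. Proof of Theorem 2.3

Let $X$ be the source given by Theorem 2.2(a). Then $P_t=p^{Y_t}$, where $Y_t=y(X_{<t})$ for a Borel function $y$ with values in $\{1,\ldots,K\}$.

*Choice of the strategy.* Fix $N$. Given $X_{<0}=z$, the block $(Y,X)_0^{N-1}$ is generated by the strategy $u\mapsto y(zu)$. There are finitely many strategies of length $N$, so the law of this block is a finite mixture of their laws.

Approximate the mixing weights by rationals. This gives a finite list of strategies, with repetitions, whose average law is within $1/N$ of the law of $(Y,X)_0^{N-1}$ in total variation. Let $\sigma$ run these strategies one after another, each on its own sub-block of length $N$. Let $D$ be the length of $\sigma$ and $\lambda_\sigma$ the law it generates.

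*The clock.* Let $(\tilde Y,\tilde X)$ be the stationary chain of Algorithm 3.2, and put $\rho=\min_{i,a}p^i(a)>0$. Then
$$\operatorname{Prob}(0\text{ is marked})\le(1-\rho)^r,\qquad\operatorname{Prob}(\alpha_0\ge T)\le(1-\rho^r)^{\lfloor T/r\rfloor}.$$
Let $r\to\infty$, choosing $T=T(r)$ so that both bounds tend to zero.

Call $t$ a *start* if $\alpha_t<T$ and $D$ divides $\alpha_t$. Call a start *complete* if none of $t+1,\ldots,t+D-1$ is marked. The intervals $[t,t+D)$ of complete starts are disjoint. One of them contains 0 unless $\alpha_0\ge T$ or some time in $(-D,D)$ is marked. Hence
$$D\operatorname{Prob}(0\text{ is a complete start})\to1,\qquad\operatorname{Prob}(0\text{ is an incomplete start})\to0.$$

Being a start is determined by the past, and after a complete start the classes are those given by $\sigma$. So, for every block $b$,
$$\operatorname{Prob}\big(0\text{ is a complete start},\ (\tilde Y,\tilde X)_0^{D-1}=b\big)\le\operatorname{Prob}(0\text{ is a start})\,\lambda_\sigma(b).$$
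It follows that the law of the block following a complete start tends to $\lambda_\sigma$.

Now fix $k\le N$ and average over the position of time 0 in its interval. A fraction less than $k/N$ of the windows of length $k$ cross the end of a sub-block. Thus, as $r\to\infty$, the total variation distance between the laws of $(\tilde Y,\tilde X)_0^{k-1}$ and $(Y,X)_0^{k-1}$ has upper limit at most $(k+1)/N$.

Letting $N\to\infty$, with $r$ large enough for each $N$, we obtain chains $(Y^{(N)},X^{(N)})$ that converge to $(Y,X)$ in finite dimensional distributions. This proves assertion 2. Since every $w_i>0$, assertion 1 holds after discarding finitely many terms.

*The backward spectra.* Because the forward class laws are fixed,
$$h(X^{(N)})=\sum_i\operatorname{Prob}(Y_0^{(N)}=i)\,H(p^i)\longrightarrow h(X).$$
For any source write $Q^{[k]}=\operatorname{Prob}(X_0=\cdot\mid X_1^k)$, and let $E_N$ denote expectation for the $N$th chain. Applying (1) to this chain gives
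$$\limsup_{N\to\infty}\tfrac12E_N\|Q_0-Q^{[k]}\|_1^2\le H(X_0\mid X_1^k)-h(X).$$
The right side tends to zero as $k\to\infty$.

For fixed $k$, the law of $Q^{[k]}$ for the $N$th chain converges weakly to its law for $X$. That law converges weakly to $\nu^-$ as $k\to\infty$, by martingale convergence. Together with the last display, this proves assertion 3. ∎

## References

Abramov, L. M. and Rokhlin, V. A. (1962). The entropy of a skew product of measure-preserving transformations. *Vestnik Leningrad. Univ.* **17**(7) 5–13.

Ellison, C. J., Mahoney, J. R., James, R. G., Crutchfield, J. P. and Reichardt, J. (2011). Information symmetries in irreversible processes. arXiv:1107.2168.

Feder, M. and Merhav, N. (1994). Relations between entropy and error probability. *IEEE Trans. Inform. Theory* **40** 259–266.

García, J. E. and González-López, V. A. (2010). Minimal Markov models. arXiv:1002.0729.

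Jääskinen, V., Xiong, J., Corander, J. and Koski, T. (2014). Sparse Markov chains for sequence data. *Scand. J. Statist.* **41** 639–655.

Jiao, J., Courtade, T. A., Venkat, K. and Weissman, T. (2015). Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Inform. Theory* **61** 5357–5365.

Majumder, T., Lahiri, S. and Martin, D. (2022). Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485.

Martín, A., Seroussi, G. and Weinberger, M. J. (2004). Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory* **50** 1442–1468.

Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5** 648–656.

Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* **9** 83–87.

Shannon, C. E. (1951). Prediction and entropy of printed English. *Bell System Tech. J.* **30** 50–64.

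Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* **57** 1186–1222.

Sigmund, K. (1971). On the prevalence of zero entropy. *Israel J. Math.* **10** 281–288.
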